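\documentclass[nofootinbib,aps,pra,onecolumn,showkeys]{revtex4-1}
\usepackage{amsmath,amssymb,braket}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newcommand{\kB}{k_\text{B}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\rS}{\widetilde{\Sigma}}

\begin{document}

\title{Forward and Reverse Dissipation and the\\
Thermodynamic Price of Quantum Memory Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum implementations of hidden Markov models lose their memory advantage when their locality dissipation is exactly zero. We bound the advantage at every finite dissipation. Suppose a $q$-qubit generator writes a tape of length about $2^\ell$ while dissipating $\Sigma\,\kB T$, and its time reverse dissipates $\rS\,\kB T$. At any fixed total-variation accuracy, its output is reproduced by a time-dependent classical generator that has no locality dissipation and stores $q\ell\,(1+\rS)^4e^{O(1+\Sigma)}$ bits. For pure generators, which have one Kraus operator per symbol and start and end with blank memory, the two dissipations agree. Such a generator must therefore dissipate $\Omega(\ln\mathsf A)\,\kB T$ to use $\mathsf A\ell$ times less memory than every classical generator, for large $\mathsf A$. An explicit family shows that the logarithm is optimal. The simulation also applies to finite windows of stationary $q$-machines, with $q^5$ in place of $q$.
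\end{abstract}

\keywords{stochastic process, quantum generator, locality dissipation, time reversal, state merging, Landauer principle.}

\maketitle

\section{Introduction}

A recent trapped-ion experiment used twelve qubits to complete a task for which any classical device provably needs several times as many bits \cite{Kret25}. Memory is an attractive place to look for quantum advantage, since separations there require no complexity-theoretic assumptions. In the generation of classical stochastic processes they can be exponential or even unbounded \cite{Amba03,Gu12,Garn17,Glas19}. Memory also has a thermodynamic cost \cite{Land61}. Here we ask how much a quantum generator must dissipate to obtain a memory advantage of a given size.

The relevant cost was identified by Boyd, Mandal, and Crutchfield \cite{Boyd18}. A generator cannot revisit the symbols it has written, so any correlation between its memory and those symbols that it fails to pass on is lost as \emph{locality dissipation}. Loomis and Crutchfield showed that quantum encodings reduce this loss \cite{Loom20a}. They then proved that the loss vanishes for a $q$-machine, or a reverse $q$-machine, only when there is no memory compression \cite{Loom20b}, and asked whether this exclusion persists for other quantum generators. Elliott extended it to quantum implementations of nonunifilar hidden Markov models \cite{Elli21}. Related work treats classical generators with small dissipation \cite{Garn19} and quantum transducers \cite{Gerh26}.

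These exclusion theorems rest on exact equality in the data processing inequality. They do not apply once the dissipation is positive, however small it is. In particular, they leave open the possibility that a single $\kB T$, spent over an entire run, buys an exponential saving in memory. If it did, thermodynamics would place no practical limit on quantum memory advantage.

We prove a bound that holds at every value of the dissipation, for every generator with finite memory and finite output. At fixed accuracy in total variation, the classical memory needed to imitate the generator is linear in its number of qubits, logarithmic in the length of the tape, exponential in the dissipation, and polynomial in the dissipation of the time-reversed generator. The classical imitation may be time dependent, and it has no locality dissipation of its own.

For pure generators the two dissipations coincide, and the result takes the form of Landauer's bound: the dissipation is at least proportional to $\kB T$ times the logarithm of the advantage, once a factor logarithmic in the tape length is set aside. An example attains this order. To our knowledge, this is the first bound on quantum memory advantage in terms of nonzero dissipation that is uniform over processes.

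Classical simulations of quantum memory are known in other settings. Covering the whole state space gives deterministic simulations of quantum branching programs \cite{Abla02}, with memory exponential in the number of qubits. A single quantum message can be replaced by a comparably short classical one when computing Boolean functions of independent inputs \cite{Jain09,Bodd23}. Neither approach involves dissipation. Moreover, replacing the memory separately at each step incurs a separate error each time, and avoiding this accumulation is our main difficulty.

The proof borrows three ideas. Complex interpolation turns entropy differences into approximations, as in the theory of recovery maps \cite{Wild15,Sutt17}. The matrices that arise are bounded in the norm of Pisier's operator Hilbert space \cite{Pisi96}. Compression errors are charged to a single decreasing potential, in the spirit of the Frequent Directions sketch \cite{Libe13}.

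\section{Thermodynamics of Quantum Generators}

A \emph{quantum generator} of length $n$ consists of finite alphabets $\mathcal X_t$, finite-dimensional memory spaces $\mathcal H_0,\dots,\mathcal H_n$, and Kraus operators $K_{t,x,k}:\mathcal H_{t-1}\to\mathcal H_t$ satisfying $\sum_{x,k}K_{t,x,k}^\dagger K_{t,x,k}=I$. At step $t$ the symbol $x\in\mathcal X_t$ is written to the tape, while the index $k$ is not recorded. The memory starts and ends blank: $\mathcal H_0=\mathcal H_n=\mathbb C$. The output distribution on the set of words $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_n$ is:
\begin{align*}
P(x_1\dots x_n)=\sum_{k_1\dots k_n}\left|K_{n,x_n,k_n}\cdots K_{1,x_1,k_1}\right|^2~.
\end{align*}
The generator \emph{uses $q$ qubits}, with $q\ge1$, if $\dim\mathcal H_t\le2^q$ for all $t$. It is \emph{pure} if there is only one Kraus operator for each $t$ and $x$. We measure the size of the task by:
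\begin{align*}
\ell:=\log_2\left(2+n+\log_2|\mathcal W|\right)~.
\end{align*}
For a fixed alphabet, $\ell=\log_2n+O(1)$.

Let $\rho_t$ be the average state of the memory $S_t$ after step $t$. Restricting $\mathcal H_t$ to its support, we take $\rho_t$ to be invertible. Define:
\begin{align*}
M_{t,x,k}:=K_{t,x,k}\,\rho_{t-1}^{1/2}~,\qquad
\rho_{t,x}:=\sum_kM_{t,x,k}M_{t,x,k}^\dagger~,\qquad
\tau_{t,x}:=\sum_kM_{t,x,k}^\dagger M_{t,x,k}~.
\end{align*}
Then $\sum_x\rho_{t,x}=\rho_t$ and $\sum_x\tau_{t,x}=\rho_{t-1}$. Entropies are in nats, and $H(Y):=-\Tr\,Y\ln Y$ for any positive operator $Y$.

Summing the locality dissipation of Refs.~\cite{Boyd18,Loom20b} over the run gives, in units of $\kB T$:
\begin{align}
\Sigma&:=\sum_{t=1}^n\left[I(S_{t-1}:X_1\dots X_{t-1})-I(S_tX_t:X_1\dots X_{t-1})\right]\nonumber\\
&\phantom{:}=H(X_1\dots X_n)-\sum_t\Big[\sum_xH(\rho_{t,x})-H(\rho_t)\Big]~.
\label{eq:sigma}
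\end{align}
The second line follows from the chain rule, and its bracket equals $H(X_t|S_t)$. Landauer's bound, applied to each step, shows that the run costs at least $\Sigma\,\kB T$ more work than the reversible value $-\kB T\,H(X_1\dots X_n)$.

The \emph{time reverse} of the generator \cite{Croo08} applies the Kraus operators $\rho_{t-1}^{1/2}K_{t,x,k}^\dagger\rho_t^{-1/2}$ in the order $t=n,\dots,1$. It writes the same words backward, with the same probabilities and the same memory. Reversal replaces $M$ by $M^\dagger$, so its dissipation is:
\begin{align}
\rS=H(X_1\dots X_n)-\sum_t\Big[\sum_xH(\tau_{t,x})-H(\rho_{t-1})\Big]~.
\label{eq:rsigma}
\end{align}
Since the memory starts and ends blank:
\begin{align}
\rS-\Sigma=\sum_{t,x}\left[H(\rho_{t,x})-H(\tau_{t,x})\right]~.
\label{eq:diff}
\end{align}
For a pure generator, $\rho_{t,x}$ and $\tau_{t,x}$ have the same nonzero spectrum, and so $\rS=\Sigma$. For every generator, $0\le\Sigma\le\sum_tI(S_t:X_t)\le nq$. Likewise, $0\le\rS\le nq$.

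A \emph{classical generator} is a hidden Markov model with transition probabilities $\Pr_t(s_t,x_t|s_{t-1})$ that also starts and ends blank. It \emph{uses $m$ bits} if it has at most $2^m$ states at each time. Its transitions may depend on $t$, and we do not restrict their computational complexity. It is \emph{unifilar} if $s_{t-1}$ and $x_t$ determine $s_t$, and \emph{co-unifilar} if $s_t$ and $x_t$ determine $s_{t-1}$. Time reversal exchanges these properties. A co-unifilar generator has $H(X_t|S_t)=H(X_t|X_{t+1}\dots X_n)$, and hence $\Sigma=0$.

\section{Classical Simulation at Finite Dissipation}

We say that a generator \emph{reproduces $P$ to accuracy $\epsilon$} if its output distribution $Q$ satisfies $\frac12\sum_{w\in\mathcal W}|P(w)-Q(w)|\le\epsilon$. The comparison involves the entire tape. All proofs appear in the Supplementary Materials (SM).

\begin{The}[Classical simulation at finite dissipation]
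\label{the:main}
There is a universal constant $C$ such that the following holds for every $0<\epsilon\le1/2$ and every quantum generator using $q$ qubits.
\begin{enumerate}
\item Its output is reproduced to accuracy $\epsilon$ by a co-unifilar classical generator, which has zero locality dissipation, using at most
\begin{align*}
q\,\ell\,(1+\rS)^4\,\epsilon^{-C(1+\Sigma/\epsilon^2)}
\end{align*}
bits.
\item Its output is reproduced to accuracy $\epsilon$ by a unifilar classical generator obeying the same bound with $\Sigma$ and $\rS$ exchanged.
\end{enumerate}
\end{The}

Let $m_\epsilon(P)$ be the least memory of any classical generator that reproduces $P$ to accuracy $\epsilon$. We define the quantum generator's \emph{advantage} as:
\begin{align*}
\mathsf A_\epsilon:=\frac{m_\epsilon(P)}{q\,\ell}~.
\end{align*}

\begin{Cor}[Price of memory advantage]
\label{cor:price}
Let $c_\epsilon:=\epsilon^2/[(C+2)\ln(1/\epsilon)]$. Every pure generator satisfies:
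\begin{align*}
\Sigma\ge c_\epsilon\ln\mathsf A_\epsilon-\epsilon^2~.
\end{align*}
Every generator, pure or not, satisfies:
\begin{align*}
\max(\Sigma,\rS)\ge c_\epsilon\ln\mathsf A_\epsilon-\epsilon^2
\qquad\text{and}\qquad
\Sigma\ge c_\epsilon\ln\frac{\mathsf A_\epsilon}{(1+nq)^4}-\epsilon^2~.
\end{align*}
\end{Cor}

To see the consequence, fix $\epsilon$ and consider generators with $m_\epsilon(P)=2^{\Omega(q)}$ and with $\ell$ polynomial in $q$. This allows exponentially long tapes. If the generators are pure, then $\Sigma=\Omega(q)$. That is, an exponential advantage costs a constant fraction of the Landauer cost of erasing the whole quantum register. The same holds without purity whenever $\rS$ is subexponential in $q$. This includes all generators that write a polynomial number of large symbols.

The proof has three stages. We first embed the generator in an analytic family of \emph{tilted} generators whose outputs $c^\zeta$ behave like $P^{1-\zeta}$. The dissipation is the rate at which this resemblance deteriorates at $\zeta=0$. We next show that, on the line $\re\zeta=1/2$, the output of every tilted generator can be approximated by a small deterministic automaton, regardless of dissipation. The automaton is built by greedily merging states. Last, analytic continuation carries the approximation from that line back to $\zeta$ of order $\epsilon^2/\Sigma$, where $c^\zeta$ still determines $P$. The precision lost in this continuation is the source of the exponential in Thm.~\ref{the:main}.

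\section{Thermodynamics of Stationary Machines}

A \emph{stationary generator} applies fixed Kraus operators $K_{x,k}$ at every step, starting from an invariant state $\rho$. If $h_\mu$ is the entropy rate of its output, its dissipation per symbol converges to $\sigma:=h_\mu-H(X_t|S_t)$. We write $\widetilde\sigma$ for the corresponding rate of its time reverse. The $q$-machines and reverse $q$-machines of Ref.~\cite{Loom20b} have one Kraus operator per symbol, so for them $\widetilde\sigma=\sigma$.

\begin{Cor}[Stationary generators]
\label{cor:stat}
There is a universal constant $C'$ such that, for $0<\epsilon\le1/2$, any $n$ consecutive symbols of a stationary $q$-qubit generator with finite alphabet $\mathcal X$ are reproduced to accuracy $\epsilon$ by a classical generator of length $n$ using at most
\begin{align*}
q\,(q+n\widetilde\sigma)^4\,\log_2\!\left(2+nq\log_2|\mathcal X|\right)\,\epsilon^{-C'(1+n\sigma/\epsilon^2)}
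\end{align*}
bits.
\end{Cor}

Only the running cost $n\sigma$ appears in the exponent, with no charge for preparing or resetting the memory. Thus $1/\sigma$ sets a time scale. At fixed accuracy and alphabet, a $q$-machine observed for $O(1/\sigma)$ steps can be imitated with memory polynomial in $q$ and logarithmic in the number of steps. No assumption on its mixing time or its classical causal states is needed.

\section{Thermodynamics of an Exponential Advantage}

One may wonder whether the true price grows faster than the logarithm of the advantage. The following example shows that it does not. For sign vectors $u,v\in\{\pm1\}^N$, let:
\begin{align*}
P_N(u,v):=4^{-N}\,\frac{(u\cdot v)^2}{N}~,
\end{align*}
where $u$ is written first, one sign at a time, and then $v$.

\begin{The}[Logarithmic dissipation suffices]
\label{the:tight}
For $N\ge2$, the distribution $P_N$ is produced by a pure binary generator of length $2N$ that uses $\log_2(N+1)$ qubits and has $\Sigma\le\ln N$. For $\epsilon\le1/200$:
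\begin{align*}
m_\epsilon(P_N)\ge\sqrt N/5-9~.
\end{align*}
Consequently, $\Sigma\le(2+o(1))\ln\mathsf A_\epsilon$ as $N\to\infty$.
\end{The}

Exponential separations for sampling are due to Ambainis et al.~\cite{Amba03}, and squaring a low-rank matrix is a familiar way to obtain them \cite{Fior15}. What the example adds is the thermodynamic accounting. Together with Cor.~\ref{cor:price}, it shows that for each fixed $\epsilon\le1/200$ the least dissipation of a pure generator with advantage at least $\mathsf A$ is $\Theta(\ln\mathsf A)\,\kB T$ as $\mathsf A\to\infty$.

\section{Concluding Remarks}

The exclusion between quantum memory compression and perfect efficiency has a quantitative counterpart. A generator that dissipates little in both time directions can be replaced by a dissipationless classical one of comparable size, up to a factor logarithmic in the length of the tape. For pure generators the trade-off is logarithmic, and this order is optimal. Bounded dissipation thus rules out a large advantage, although a dissipation proportional to the number of qubits already permits an exponential one.

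Several limitations should be kept in mind. We measure memory by dimension rather than entropy, and we say nothing about the time needed to compute the classical transitions. The constant $C$ is large and has not been optimized. Most importantly, we do not know whether the factor $(1+\rS)^4$ is necessary. Removing it would extend the first inequality of Cor.~\ref{cor:price} to all generators. As matters stand, a family with bounded $\Sigma$ can have unbounded advantage only if its time reverse dissipates at least a fixed power of that advantage.

\appendix
\clearpage
\begin{center}
\large Supplementary Materials
\end{center}

Below we collect the standard results we use, introduce tilted generators, study their geometry, and construct the classical automata. The last two sections prove the statements of the main text.

\section{Notation and Basic Tools}

For matrices, $\|\cdot\|_p$ is the Schatten norm, $\|\cdot\|$ is the operator norm, and $\overline B$ is the entrywise conjugate. Complex powers and logarithms of a positive matrix are taken on its support and vanish on its kernel. For vectors, and for functions on a finite set, $|f|_s:=(\sum|f|^s)^{1/s}$ and $|f|:=|f|_2$. Constants implied by $O(\cdot)$ are universal. We drop the index $t$ when it is clear, writing $\rho$, $\rho_x$, and $\tau_x$ for $\rho_{t-1}$, $\rho_{t,x}$, and $\tau_{t,x}$.

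We use the following known results.
\begin{enumerate}
\item[(T1)] \emph{Interpolation} \cite{Stei56,Berg76}. If $F$ is bounded and analytic on a closed vertical strip, with values in a normed space, then $\ln\sup_{\re\zeta=a}\|F(\zeta)\|$ is convex in $a$. The same holds for the norm of an analytic family of linear maps from a Schatten $p$-class to a Schatten $p$-class, or to a Euclidean direct sum of such classes, when $1/p$ is affine in $a$.
\item[(T2)] \emph{Lieb concavity} \cite{Lieb73,Ando79}. The map $(X,Y)\mapsto X^{1/2}\otimes Y^{1/2}$ is jointly concave on positive matrices. Being homogeneous, it is superadditive.
\item[(T3)] \emph{Uniform convexity} \cite{Ball94}. For $1\le p\le2$, we have $\frac12(\|X+Y\|_p^2+\|X-Y\|_p^2)\ge\|X\|_p^2+(p-1)\|Y\|_p^2$.
\item[(T4)] \emph{Matrix Gaussian series} \cite{Trop15}. For $D\times D$ matrices $B_v$ and independent standard real Gaussians $g_v$:
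\begin{align*}
\mathbb E\Big\|\sum_vg_vB_v\Big\|\le\sqrt{2\ln(2D)}\,\max\Big(\Big\|\sum_vB_vB_v^\dagger\Big\|,\Big\|\sum_vB_v^\dagger B_v\Big\|\Big)^{1/2}~.
\end{align*}
\item[(T5)] \emph{Sudakov minoration} \cite{Ledo91}. If centered, jointly Gaussian real variables $Z_1,\dots,Z_J$ satisfy $\mathbb E(Z_i-Z_j)^2\ge r^2$ for $i\ne j$, then $r\sqrt{\ln J}=O(\mathbb E\max_iZ_i)$.
\item[(T6)] \emph{Hypercontractivity} \cite{ODon14}. A real polynomial $f$ of degree two in independent uniform signs satisfies $(\mathbb E|f|^s)^{1/s}\le(s-1)(\mathbb Ef^2)^{1/2}$ for $s\ge2$.
\end{enumerate}

\section{Tilted Generators}

For complex $a$ and $b$, put $\theta:=1-a-b$ and define:
\begin{align*}
L^{a,b}_{t,x,k}:=\rho_{t,x}^{-a/2}\,M_{t,x,k}\,\tau_{t,x}^{-b/2}\,\rho_{t-1}^{-\theta/2}~,
\qquad
\mathcal T^{a,b}_{t,x}(\omega):=\sum_kL^{a,b}_{t,x,k}\,\omega\,\big(L^{\bar a,\bar b}_{t,x,k}\big)^\dagger~.
\end{align*}
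Both are entire in $(a,b)$ and are bounded whenever the real parts are. Also, $L^{0,0}=K$. Direct multiplication gives:
\begin{align}
\sum_k\big(L^{a,b}_{x,k}\big)^\dagger L^{a,b}_{x,k}=\rho^{-\bar\theta/2}\,\tau_x^{\,1-\re b}\,\rho^{-\theta/2}
\qquad\text{when }\re a=0~.
\label{eq:col}
\end{align}
For a word $w=x_1\dots x_n$ and indices $\mathbf k=k_1\dots k_n$, define the numbers:
\begin{align*}
\alpha^{a,b}(w,\mathbf k):=L^{a,b}_{n,x_n,k_n}\cdots L^{a,b}_{1,x_1,k_1}~,\qquad
c^{a,b}(w):=\mathcal T^{a,b}_{n,x_n}\cdots\mathcal T^{a,b}_{1,x_1}(1)
=\sum_{\mathbf k}\alpha^{a,b}(w,\mathbf k)\,\overline{\alpha^{\bar a,\bar b}(w,\mathbf k)}~.
\end{align*}
Then $c^{0,0}=P$, and $c^{a,b}\ge0$ for real $a$ and $b$.

\begin{Prop}[Normalization]
\label{prop:norm}
Suppose $\re a\ge0$, $\re b\ge0$, and $\re(a+b)\le1$. For every probability distribution $\nu$ on $\mathcal W$, with sums restricted to its support:
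\begin{align*}
\sum_{w,\mathbf k}\nu(w)^{\re(a+b)}\,|\alpha^{a,b}(w,\mathbf k)|^2\le1
\qquad\text{and}\qquad
\sum_w\nu(w)^{\re(a+b)}\,|c^{a,b}(w)|\le1~.
\end{align*}
\end{Prop}

The first sum is the squared norm of the analytic vector $\nu^{(a+b)/2}\alpha^{a,b}$. By (T1), applied along line segments, it suffices to bound it at the three corners of the triangle of real parts, for arbitrary imaginary parts.

At $(\re a,\re b)=(0,0)$, Eq.~\eqref{eq:col} gives $\sum_{x,k}L^\dagger L=I$, so $\sum_{w,\mathbf k}|\alpha|^2\le1$. At $(0,1)$ it gives $\sum_kL^\dagger L\le I$ for each $x$. At $(1,0)$ the operator $\sum_kLL^\dagger$ is the support projector of $\rho_x$. In these last two cases $\sum_{\mathbf k}|\alpha(w,\mathbf k)|^2\le1$ for each $w$, and we average over $\nu$. The second inequality follows from the first by Cauchy--Schwarz. $\square$

From now on, fix $0<\kappa\le1/2$ and restrict to the line $(a,b)=(\kappa\zeta,(1-\kappa)\zeta)$. We write $\alpha^\zeta$ and $c^\zeta$ for the restrictions, and set:
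\begin{align*}
\Sigma_\kappa:=\kappa\Sigma+(1-\kappa)\rS~.
\end{align*}
We will twice use the equality case of H\"older's inequality. If $0<\zeta_0<1$ and $s=1/(1-\zeta_0)$, then every nonzero real function $f$ satisfies:
\begin{align}
|f|_s=\sum_w\mathrm{sgn}f(w)\,\nu(w)^{\zeta_0}f(w)~,\qquad\text{where }\nu(w)\propto|f(w)|^s~.
\label{eq:dual}
\end{align}

\begin{Prop}[Dissipation controls small tilts]
\label{prop:tilt}
Let $0<\zeta_0\le1/2$, $s=1/(1-\zeta_0)$, and $R:=(c^{\zeta_0})^s$. Then $\sum_wR(w)\le1$ and:
\begin{align*}
|P-R|_1\le12\sqrt{\zeta_0\Sigma_\kappa}~.
\end{align*}
\end{Prop}

The first claim follows from Prop.~\ref{prop:norm} and Eq.~\eqref{eq:dual}. For the second, let $\psi^\zeta:=P^{\zeta/2}\alpha^\zeta$, restricted to words with $P(w)>0$. Then $|\psi^0|=1$, and $|\psi^\zeta|\le1$ on the strip $0\le\re\zeta\le1$. Hence:
\begin{align*}
h(\zeta):=1-\re\langle\psi^0,\psi^\zeta\rangle
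\end{align*}
is harmonic and nonnegative on the strip, with $h(0)=0$.

We compute its derivative along the real axis at $0$. Differentiating $P^{\zeta/2}$ in the inner product contributes $-\frac12H(X_1\dots X_n)$. Differentiating the $t$th factor of $\alpha^\zeta$ contributes $\sum_{x,k}\Tr(\partial L\,\rho\,K^\dagger)$, since the earlier factors sum to $\rho_{t-1}$ and the later ones to the identity. At $a=b=0$:
\begin{align*}
\partial_aL=-\tfrac12(\ln\rho_x)K+\tfrac12K\ln\rho~,\qquad
\partial_bL=-\tfrac12M(\ln\tau_x)\rho^{-1/2}+\tfrac12K\ln\rho~.
\end{align*}
Their contributions are $\frac12[\sum_xH(\rho_{t,x})-H(\rho_{t-1})]$ and $\frac12[\sum_xH(\tau_{t,x})-H(\rho_{t-1})]$, respectively. Summing over $t$ and using Eqs.~\eqref{eq:sigma} and \eqref{eq:rsigma} yields $h'(0)=\Sigma_\kappa/2$.

Harnack's inequality on the disc with center $\zeta_0$ and radius $\zeta_0$ gives $h(r)\ge h(\zeta_0)\,r/(2\zeta_0-r)$ for $0<r<\zeta_0$. Letting $r\to0$, we find $h(\zeta_0)\le\zeta_0\Sigma_\kappa$. Therefore $|\psi^{\zeta_0}-\psi^0|^2\le2\zeta_0\Sigma_\kappa$, and Cauchy--Schwarz gives:
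\begin{align*}
\sum_w\left|P(w)^{\zeta_0}c^{\zeta_0}(w)-P(w)\right|\le2\sqrt{2\zeta_0\Sigma_\kappa}~.
\end{align*}
On the support of $P$, put $F:=c^{\zeta_0}/P^{1-\zeta_0}$. The left side above is $\sum P|F-1|$, and $R=PF^s$. Since $\sum R\le1$ and $(1-F^s)_+\le s|1-F|$:
\begin{align*}
|P-R|_1\le2\sum(P-R)_+\le2s\sum P|F-1|\le8\sqrt{2\zeta_0\Sigma_\kappa}~.
\end{align*}
This proves the claim. $\square$

\section{Geometry at Half Tilt}

Throughout this section, $\re(a+b)=1/2$ and $0\le\re a\le1/2$. Define $p\in[1,2]$ by $1/p=1-\re a$, and let $E_x:=\rho^{-1/4}\tau_x^{1/2}\rho^{-1/4}$. Since $\sum_x\tau_x=\rho$, (T2) gives:
\begin{align}
\sum_xE_x\otimes\overline{E_x}\le I~.
\label{eq:oh}
\end{align}
Equivalently, $\sum_x\Tr(\omega^\dagger E_x\omega E_x)\le\|\omega\|_2^2$ for all matrices $\omega$.

\begin{Prop}[Contraction]
\label{prop:contr}
For every step $t$ and matrix $\omega$ on $\mathcal H_{t-1}$:
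\begin{align*}
\sum_x\|\mathcal T^{a,b}_{t,x}(\omega)\|_p^2\le\|\omega\|_p^2~.
\end{align*}
\end{Prop}

Factor the map as $\mathcal T_x=\mathcal R_x\circ\mathcal F_x$, where:
\begin{align*}
\mathcal F_x(\omega)&=\tau_x^{\theta/2}\rho^{-\theta/2}\,\omega\,\rho^{-\theta/2}\tau_x^{\theta/2}~,\\
\mathcal R_x(\omega)&=\sum_k\rho_x^{-a/2}M_{x,k}\,\tau_x^{-(1-a)/2}\,\omega\,\tau_x^{-(1-a)/2}M_{x,k}^\dagger\,\rho_x^{-a/2}~.
\end{align*}
At $a=0$, the map $\mathcal R_x$ is completely positive and trace nonincreasing, so it contracts the trace norm. At $a=1$ it is completely positive and subunital, so it contracts the operator norm. An imaginary part of $a$ only multiplies its input and output by partial isometries. By (T1), $\mathcal R_x$ contracts $\|\cdot\|_p$.

It remains to show $\sum_x\|\mathcal F_x(\omega)\|_p^2\le\|\omega\|_p^2$. The imaginary part of $\theta$ multiplies the input by unitaries independent of $x$ and the output by partial isometries, so we may take $\theta=1/2$. The case $p=2$ is then Eq.~\eqref{eq:oh}. A rank-one $\omega$ has images of rank at most one, so the case $p=1$ holds for such $\omega$. It extends to all $\omega$ by the singular value decomposition and the triangle inequality. The remaining cases follow from (T1). $\square$

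For a matrix $\omega$ on $\mathcal H_t$, define its \emph{future vector}, indexed by continuations $v=x_{t+1}\dots x_n$:
\begin{align*}
z_t(\omega)_v:=\mathcal T^{a,b}_{n,x_n}\cdots\mathcal T^{a,b}_{t+1,x_{t+1}}(\omega)~.
\end{align*}
It is linear in $\omega$, with $z_0(1)=c^{a,b}$ and $z_n(\omega)=\omega$. By Prop.~\ref{prop:contr}, $|z_t(\omega)|\le\|\omega\|_p$.

The unit ball of matrices has a number of well-separated points that is doubly exponential in $q$. The next result shows that its future vectors have only exponentially many.

\begin{Prop}[Few distinguishable futures]
\label{prop:pack}
Suppose $\re a\le1/4$ and $0<r\le2$. If $\omega_1,\dots,\omega_J$ satisfy $\|\omega_j\|_p\le1$ and $|z_t(\omega_i)-z_t(\omega_j)|\ge r$ for $i\ne j$, then $\ln J=O(q\,r^{-8})$.
\end{Prop}

Let $D=\dim\mathcal H_t$, fix $\lambda\ge1$, and let $g=(g_v)$ be a standard real Gaussian vector. On $J$-tuples $\mathbf y=(y_1,\dots,y_J)$ of complex vectors, define the norm:
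\begin{align*}
\mathcal N(\mathbf y):=\min_{\mathbf y=\mathbf y'+\mathbf y''}\left[\frac{\mathbb E\max_j|g\cdot y_j'|}{\lambda\sqrt{\ln(2D)}}+\lambda\max_j|y_j''|\right]~.
\end{align*}
We bound this norm first when $\re a=0$, and then interpolate.

\emph{The line $\re a=0$.} Write $L_{v,\mathbf k}$ for the product of the operators $L^{a,b}$ along a continuation, and $L'_{v,\mathbf k}$ for the same product with parameters $(\bar a,\bar b)$. Then $z_t(\omega)_v=\Tr(B_v\omega)$, where $B_v:=\sum_{\mathbf k}L_{v,\mathbf k}'^{\,\dagger}L_{v,\mathbf k}$.

By Eq.~\eqref{eq:col}, at each step $\sum_kL_{x,k}^\dagger L_{x,k}=U^\dagger E_xU$ for a unitary $U$ independent of $x$. By Eq.~\eqref{eq:oh}, the column of operators $L_{x,k}\otimes\overline{L_{x,k'}}$, indexed by $(x,k,k')$, is therefore a contraction. Composing steps, so is the column $V$ of operators $L_{v,\mathbf k}\otimes\overline{L_{v,\mathbf k'}}$. The same is true of its primed counterpart $V'$. Thus:
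\begin{align*}
\Big\|\sum_vB_v\otimes\overline{B_v}\Big\|=\|V'^{\,\dagger}V\|\le1~.
\end{align*}
This says that the positive map $\Psi_+(Y):=\sum_vB_vYB_v^\dagger$ contracts $\|\cdot\|_2$. So does its adjoint $\Psi_-(Y):=\sum_vB_v^\dagger YB_v$. Consequently, the series:
\begin{align*}
Y:=\sum_{j\ge0}4^{-j}(\Psi_++\Psi_-)^j(I)
\end{align*}
converges, and it satisfies $Y\ge I$ and $\Psi_\pm(Y)\le4Y$.

Let $\Pi_j$ be the spectral projector of $Y$ for the interval $[4^j,4^{j+1})$. Since $\Pi_j\le4^{-j}Y$, we have $\Pi_i\Psi_\pm(\Pi_j)\Pi_i\le16\cdot4^{i-j}\Pi_i$. Split $B_v$ into the block diagonals $B_v^{(d)}:=\sum_j\Pi_{j+d}B_v\Pi_j$, for $d\in\mathbb Z$. Then:
\begin{align*}
\sum_vB_v^{(d)}B_v^{(d)\dagger}\le16\cdot4^{d}I~,\qquad
\sum_vB_v^{(d)\dagger}B_v^{(d)}\le16\cdot4^{-d}I~.
\end{align*}
The larger of these two bounds, together with (T4), gives $\mathbb E\|\sum_vg_vB_v^{(d)}\|\le4\cdot2^{|d|}\sqrt{2\ln(2D)}$. The smaller shows that the vector $(\Tr\,B_v^{(d)}\omega)_v$ has norm at most $4\cdot2^{-|d|}\|\omega\|_1$, as one checks on rank-one $\omega$.

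Assign the diagonals with $2^{|d|}\le\lambda$ to $\mathbf y'$ and the rest to $\mathbf y''$. Summing the two geometric series, we obtain:
\begin{align}
\mathcal N\big(z_t(\omega_1),\dots,z_t(\omega_J)\big)\le16\sqrt2+16\le40
\qquad\text{whenever all }\|\omega_j\|_1\le1~.
\label{eq:edge}
\end{align}

\emph{Interpolation.} Return to the given $a$ and $p$, and take polar decompositions $\omega_j=U_j|\omega_j|$, where here $|\omega_j|=(\omega_j^\dagger\omega_j)^{1/2}$. For $0\le\re\xi\le1/2$, let $y_j(\xi)$ be the future vector of the matrix:
\begin{align*}
U_j\,|\omega_j|^{\,p(1-\xi+i\,\im a)}
\end{align*}
computed with the parameters $(\xi,a+b-\xi)$. This is bounded and analytic in $\xi$, and $y_j(a)=z_t(\omega_j)$.

On $\re\xi=0$ the matrices have trace norm at most one, so $\mathcal N(\mathbf y(\xi))\le40$ by Eq.~\eqref{eq:edge}. On $\re\xi=1/2$ they have $\|\cdot\|_2\le1$, so $\mathcal N(\mathbf y(\xi))\le\lambda$ by Prop.~\ref{prop:contr}. Since $\re a\le1/4$, (T1) gives $\mathcal N(\mathbf y(a))\le40\sqrt\lambda$.

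Now choose $\lambda=(160/r)^2$. The optimal decomposition of $\mathbf y(a)$ has $|y_j''|\le r/4$, so the $y_j'$ are $r/2$-separated. It also has $\mathbb E\max_j|g\cdot y_j'|=O(r^{-3}\sqrt q)$. Apply (T5) to $Z_j=\re(g\cdot y_j')+\im(g'\cdot y_j')$, where $g'$ is an independent copy of $g$. The result is $r\sqrt{\ln J}=O(r^{-3}\sqrt q)$. $\square$

\section{State Merging}

An \emph{automaton with $m$ bits} is a sequence of maps $f_t:\mathcal S_{t-1}\times\mathcal X_t\to\mathcal S_t$, with $|\mathcal S_0|=1$ and $|\mathcal S_t|\le2^m$. It \emph{computes} a function on $\mathcal W$ if that function depends only on the final state.

\begin{Prop}[Half-tilted outputs have small automata]
\label{prop:merge}
Let $\re\zeta=1/2$ and $0<\delta\le1/2$. There is an automaton with $O(q\,\ell\,\kappa^{-4}\delta^{-9})$ bits that computes a function $\widehat c$ satisfying $|\widehat c-c^\zeta|\le\delta$.
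\end{Prop}

Write $c=c^\zeta$. Here $\re a=\kappa/2\le1/4$, so Props.~\ref{prop:contr} and \ref{prop:pack} apply, and $\gamma:=p-1\ge\kappa/2$. Put $\eta:=\delta^2/2$. We will reach error $4\delta$, which suffices after rescaling $\delta$.

\emph{Cells and potential.} For a prefix $w=x_1\dots x_t$, let $\Omega_w:=\mathcal T_{t,x_t}\cdots\mathcal T_{1,x_1}(1)$. At time $t$ we maintain disjoint sets of prefixes, called \emph{cells}, and a weight $\beta(w)>0$ for each prefix in a cell. All other prefixes are \emph{discarded}. The mass and centroid of cell $j$ are:
\begin{align*}
\mu_j:=\sum_{w\in j}\beta(w)^2~,\qquad\omega_j:=\frac1{\mu_j}\sum_{w\in j}\beta(w)\,\Omega_w~.
\end{align*}
When cells are merged, their masses add and their centroids are averaged by mass. We will keep $\sum_j\mu_j\le1$ and $\|\omega_j\|_p\le1$, and follow the potential:
\begin{align*}
\Phi:=\sum_j\mu_j\left(|z_t(\omega_j)|^2-\eta\|\omega_j\|_p^2\right)~.
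\end{align*}
Initially there is one cell, containing the empty word with weight one, and $\Phi=|c|^2-\eta$. Each time step consists of three moves.

\emph{First move: read a symbol.} For each cell $j$ and symbol $x$, let $e_{j,x}:=\|\mathcal T_{t,x}(\omega_j)\|_p\le1$. If this vanishes, discard the prefixes $wx$ with $w\in j$. Otherwise, let them form a new cell with weights $\beta(wx)=e_{j,x}\beta(w)$. Its mass is $\mu_je_{j,x}^2$ and its centroid is $\mathcal T_{t,x}(\omega_j)/e_{j,x}$.

By definition, $|z_{t-1}(\omega)|^2=\sum_x|z_t(\mathcal T_{t,x}(\omega))|^2$. By Prop.~\ref{prop:contr}, $\sum_xe_{j,x}^2\le\|\omega_j\|_p^2$. So $\Phi$ does not decrease, and the total mass does not increase.

\emph{Second move: merge greedily.} As long as two cells satisfy:
\begin{align}
|z_t(\omega_i)-z_t(\omega_j)|^2\le\eta\gamma\,\|\omega_i-\omega_j\|_p^2~,
\label{eq:rule}
\end{align}
merge them. By (T3), the continuous function $r\mapsto\|X+rY\|_p^2-\gamma r^2\|Y\|_p^2$ is midpoint convex, and hence convex. Therefore a merge changes $\Phi$ by at least:
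\begin{align*}
\frac{\mu_i\mu_j}{\mu_i+\mu_j}\left(\eta\gamma\,\|\omega_i-\omega_j\|_p^2-|z_t(\omega_i)-z_t(\omega_j)|^2\right)\ge0~.
\end{align*}
Each merge removes a cell, so the process stops.

\emph{Third move: merge near neighbors.} Let $\mathcal Z$ be the set of remaining future vectors $z_t(\omega_j)$. No pair now satisfies Eq.~\eqref{eq:rule}. So, if $z_t(\omega_j)$ lies within distance $d$ of $z_t(\omega_i)$, then $\|\omega_j-\omega_i\|_p\le d/\sqrt{\eta\gamma}$.

Apply Prop.~\ref{prop:pack} to the matrices $\sqrt{\eta\gamma}\,(\omega_j-\omega_i)/d$, with $r=\sqrt{\eta\gamma}/2$. It shows that a maximal $d/2$-separated subset of these nearby points has at most $J$ elements, where:
\begin{align*}
\ln J=O\big(q\,(\eta\gamma)^{-4}\big)~.
\end{align*}
Thus the part of $\mathcal Z$ within distance $d$ of any of its points is covered by $J$ balls of radius $d/2$ centered in $\mathcal Z$. The number $J$ does not depend on $d$.

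The set $\mathcal Z$ has diameter at most $2$. Iterating, we cover it with $J^{\lceil\log_2(2\sqrt{n/\eta})\rceil}$ balls of radius $\sqrt{\eta/n}$. Assign each cell to a ball containing its future vector, and merge the cells assigned to each ball. The sum $\sum_j\mu_j|z_t(\omega_j)|^2$ decreases by the variance within groups, which is at most $\eta/n$. The sum $\sum_j\mu_j\|\omega_j\|_p^2$ does not increase, by convexity. So $\Phi$ decreases by at most $\eta/n$.

\emph{The approximation.} The cell of $wx$ is determined by $x$ and the cell of $w$. The cells, together with one state for discarded prefixes, therefore form an automaton. It has $O(q\,\kappa^{-4}\delta^{-8}\log(n/\delta))$ bits.

At time $n$ the centroids are numbers. Define $c'(w):=\beta(w)\omega_j$ for $w$ in cell $j$, and $c'(w):=0$ for discarded $w$. This is the orthogonal projection of $c$ onto the span of the restrictions of $\beta$ to the cells. Moreover, $|c'|^2=\sum_j\mu_j|\omega_j|^2\ge\Phi\ge|c|^2-2\eta$. Hence:
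\begin{align*}
|c-c'|^2=|c|^2-|c'|^2\le\delta^2~.
\end{align*}

\emph{Recording the weight.} Finally, add a counter that increases by $\lceil(n/\delta)\ln(1/e_{j,x})\rceil$ at each step. Its value $N_\beta$ determines an estimate $\widehat\beta=e^{-\delta N_\beta/n}$ that lies in $[e^{-\delta}\beta,\beta]$. Discard a prefix as soon as $\widehat\beta<\delta/\sqrt{|\mathcal W|}$. The counter then needs $O(\ell+\log(1/\delta))$ bits.

Let $\widehat c:=\widehat\beta\,\omega_j$ on surviving words and $\widehat c:=0$ elsewhere. Rounding changes $c'$ by at most $\delta|c'|\le\delta$ in Euclidean norm. Weights never increase along a word, so each newly discarded word has $|c'(w)|\le2\delta/\sqrt{|\mathcal W|}$. These words contribute at most $2\delta$. Altogether, $|\widehat c-c|\le4\delta$. $\square$

\section{Classical Simulation}

\subsection{Finite Generators}

We now prove Thm.~\ref{the:main}. It suffices to prove part 2. Indeed, applying part 2 to the time-reversed generator, and then reversing the resulting classical generator, gives part 1. Set:
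\begin{align*}
\kappa:=\frac{\epsilon^2}{1+\Sigma}~,\qquad
\Lambda:=1+\frac{\rS}{\epsilon^2}~,\qquad
\zeta_0:=\frac1{576\Lambda}~,\qquad
\delta:=\frac13\left(\frac\epsilon6\right)^{288\Lambda}~.
\end{align*}
Then $\Sigma_\kappa\le\epsilon^2\Lambda$, and so:
\begin{align}
12\sqrt{\zeta_0\Sigma_\kappa}\le\frac\epsilon2
\qquad\text{and}\qquad
(3\delta)^{2\zeta_0}=\frac\epsilon6~.
\label{eq:choice}
\end{align}

Let $y_0:=\sqrt{\ln(1/\delta)}$, and consider the grid $\zeta=\frac12+i\delta j$ for integers $|j|\le\lceil y_0/\delta\rceil$. Run in parallel the automata that Prop.~\ref{prop:merge} supplies for these $O(\delta^{-2})$ points. The combined automaton has $O(q\,\ell\,\kappa^{-4}\delta^{-11})$ bits. For a universal $C$, this is at most:
\begin{align*}
q\,\ell\,(1+\Sigma)^4\,\epsilon^{-C\Lambda}~.
\end{align*}
Call two words equivalent if they lead to the same final state. Let $Q$ be the distribution obtained by averaging $P$ uniformly over each equivalence class.

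\emph{$Q$ has a unifilar generator with this memory.} For a state $s$ reached by a prefix $w$ of length $t$, let $N_t(s):=\sum_vQ(wv)$. This does not depend on the choice of $w$. From state $s$ at time $t-1$, emit $x$ and move to $f_t(s,x)$ with probability $N_t(f_t(s,x))/N_{t-1}(s)$. States with $N_t(s)=0$ are never visited, and the final state is not stored. The probabilities along a word multiply to $Q$.

\emph{$Q$ is close to $P$.} Let $\pi$ be any permutation of $\mathcal W$ that preserves each equivalence class. At every grid point we have $\widehat c\circ\pi=\widehat c$, and therefore $|c^\zeta-c^\zeta\circ\pi|\le2\delta$.

Put $s=1/(1-\zeta_0)$ and $f=c^{\zeta_0}-c^{\zeta_0}\circ\pi$. We claim that $|f|_s\le\epsilon/3$. We may assume $f\ne0$. With $\nu$ as in Eq.~\eqref{eq:dual}, define:
\begin{align*}
G(\zeta):=\sum_{w:\,\nu(w)>0}\mathrm{sgn}f(w)\,\nu(w)^\zeta\left[c^\zeta(w)-c^\zeta(\pi w)\right]~,
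\end{align*}
so that $G(\zeta_0)=|f|_s$.

Proposition~\ref{prop:norm}, applied to $\nu$ and to $\nu\circ\pi^{-1}$, gives $|G|\le2$ on $0\le\re\zeta\le1$. By Cauchy's estimate, $|G'|\le4$ on the line $\re\zeta=1/2$. By Cauchy--Schwarz, $|G|\le2\delta$ at the grid points. Hence $|G(\frac12+iy)|\le4\delta$ for $|y|\le y_0$.

Since $e^{-y_0^2}=\delta$, the function $e^{\zeta^2}G(\zeta)$ is bounded by $4e^{1/4}\delta\le6\delta$ on the whole line $\re\zeta=1/2$. It is bounded by $2$ on $\re\zeta=0$. By (T1) and Eq.~\eqref{eq:choice}:
\begin{align*}
|f|_s\le2^{1-2\zeta_0}(6\delta)^{2\zeta_0}=\epsilon/3~.
\end{align*}

Now let $R=(c^{\zeta_0})^s$, as in Prop.~\ref{prop:tilt}. The mean value theorem, H\"older's inequality, and $\sum R\le1$ give:
\begin{align*}
|R-R\circ\pi|_1\le s\sum_w\max\big(c^{\zeta_0}(w),c^{\zeta_0}(\pi w)\big)^{s-1}|f(w)|\le s\,2^{\zeta_0}|f|_s\le\epsilon~.
\end{align*}
By Prop.~\ref{prop:tilt} and Eq.~\eqref{eq:choice}, $|P-R|_1\le\epsilon/2$. Thus $|P-P\circ\pi|_1\le2\epsilon$. The average of $P\circ\pi$ over all class-preserving permutations is $Q$, so $\frac12|P-Q|_1\le\epsilon$. $\square$

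Corollary~\ref{cor:price} follows by taking logarithms in part 1. For the bound on $\max(\Sigma,\rS)$, use $(1+y)^4\le e^{4y}\le\epsilon^{-2y/\epsilon^2}$, which holds for $y\ge0$ and $\epsilon\le1/2$. The pure case follows from $\rS=\Sigma$, and the last inequality from $\rS\le nq$. $\square$

\subsection{Stationary Generators}

To prove Cor.~\ref{cor:stat}, we may assume $|\mathcal X|\ge2$. Let $L:=\lceil nq/\epsilon^2\rceil$ and build a generator of length $n+2$ as follows. Its first step prepares $\rho$ and writes a blank. Its next $n$ steps are those of the stationary generator. Its last step writes the following $L$ symbols as a single symbol $Y$ and discards the memory.

Let $H_j$ denote the entropy of $j$ consecutive symbols. Equation~\eqref{eq:sigma} gives:
\begin{align*}
\Sigma=H_{n+L}-H_L-n\,H(X_t|S_t)=n\sigma+\left(H_{n+L}-H_L-nh_\mu\right)~.
\end{align*}
The increments $H_{j+1}-H_j$ decrease to $h_\mu$. Also, $H_L-Lh_\mu$ is the mutual information between $L$ symbols and the entire subsequent future, which is at most $q$ by Holevo's bound. So each increment with $j\ge L$ exceeds $h_\mu$ by at most $q/L$. Hence $\Sigma\le n\sigma+\epsilon^2$.

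In Eq.~\eqref{eq:diff}, the first step contributes $H(\rho)\le q$. Each of the next $n$ steps contributes $\widetilde\sigma-\sigma$. The last contributes $H(Y)-\sum_yH(\tau_y)$, which is nonpositive because $\Tr\,\tau_y=\Pr(Y=y)$. Hence $\rS\le n\widetilde\sigma+q+\epsilon^2$.

Finally, $\ell\le\log_2(2+nq\log_2|\mathcal X|)+O(\log(1/\epsilon))$. Apply part 1 of Thm.~\ref{the:main} and delete the first and last symbols from the classical output. This increases neither the memory nor the error. $\square$

\section{The Inner-Product Generator}

It remains to prove Thm.~\ref{the:tight}. Write $Z:=u\cdot v/\sqrt N$, so that $P_N=4^{-N}Z^2$.

\subsection{Dissipation}

The memory has basis $\ket0,\ket1,\dots,\ket N$. We identify $\mathcal H_0$ with the span of $N^{-1/2}\sum_{i=1}^N\ket i$. At step $t\le N$, the Kraus operator for the symbol $u_t$ is $2^{-1/2}$ times the unitary that multiplies $\ket t$ by $u_t$. At step $N+t$, the Kraus operator for $v_t$ is:
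\begin{align*}
2^{-1/2}\left(I-\ket t\!\bra t+v_t\ket0\!\bra t\right)~.
\end{align*}
The cross terms in $K^\dagger K$ cancel on summing over $v_t$, so this is a valid generator. The final unnormalized state is $2^{-N}Z\ket0$. Thus the memory ends blank and the output is $P_N$.

In the first half, the memory evolves unitarily given the symbol, so $I(S_t:X_t)=H(\rho_t)-H(\rho_{t-1})$. These terms sum to $H(\rho_N)=\ln N$, since $\rho_N=N^{-1}\sum_{i=1}^N\ket i\!\bra i$. In the second half, both Kraus operators send a diagonal state to the same diagonal operator, so $I(S_t:X_t)=0$. Therefore $\Sigma\le\sum_tI(S_t:X_t)=\ln N$.

\subsection{Classical Memory}

It suffices to take $\epsilon=1/200$. Under the uniform distribution, $\mathbb EZ^4=3-2/N\ge2$ and $\mathbb EZ^6\le15$. Since $\min(y,15)\ge y-y^2/60$, the mean of $\min(Z^2,15)$ under $P_N$ is at least $7/4$.

Suppose a classical generator with $m$ bits has output $Q$ within $\epsilon$ of $P_N$. Conditioning on its state after step $N$ gives:
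\begin{align*}
Q(u,v)=4^{-N}\sum_{j\le2^m}\lambda_j\,f_j(u)\,g_j(v)~,
\end{align*}
where $\lambda$ is a probability vector and $f_j$ and $g_j$ are densities with respect to the uniform distribution.

Delete the terms with $\lambda_j<\epsilon2^{-m}$, losing mass at most $\epsilon$. Both marginals of $P_N$ are uniform, so the strings $u$ with $Q(u)>2\cdot2^{-N}$ carry mass at most $2\epsilon$. Set every $f_j$ to zero on these strings, and do likewise for $v$ and $g_j$. Call the remaining measure $Q'$. Its densities are bounded by $\Gamma:=400\cdot2^m$ and have mean at most one. We removed mass at most $5\epsilon$, so:
\begin{align}
\sum_{u,v}Q'(u,v)\,Z^2\ge\frac74-15\cdot6\epsilon=1.3~.
\label{eq:large}
\end{align}

Let $f$ be one of these densities and $f^{(2)}$ its degree-two Fourier part. For $s=\ln\Gamma$, H\"older's inequality and (T6) give:
\begin{align*}
\mathbb E(f^{(2)})^2=\mathbb E(ff^{(2)})\le\Gamma^{1/s}(s-1)\big[\mathbb E(f^{(2)})^2\big]^{1/2}~.
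\end{align*}
Hence $\mathbb E(f^{(2)})^2\le e^2\ln^2\Gamma$. Expanding $Z^2$ and using Cauchy--Schwarz, each remaining term satisfies:
\begin{align*}
\mathbb E\big[f(u)g(v)Z^2\big]
=\mathbb Ef\,\mathbb Eg+\frac2N\sum_{i<i'}\mathbb E[fu_iu_{i'}]\,\mathbb E[gv_iv_{i'}]
\le1+\frac{2e^2\ln^2\Gamma}N~.
\end{align*}
Comparing with Eq.~\eqref{eq:large} yields $\ln\Gamma\ge\sqrt{0.15N}/e$. Thus $\log_2\Gamma\ge\sqrt N/5$ and $m\ge\sqrt N/5-9$. Since $q\ell=O(\log^2N)$, we conclude that $\ln\mathsf A_\epsilon\ge(\frac12-o(1))\ln N$. $\square$

\end{document}
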